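# Global Behaviour of the Circumcentering Reflection Method for Phase Retrieval and Combinatorial Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The circumcentering reflection method (CRM) seeks a point common to a closed set $A$ and an affine subspace $B$. Outside a few special geometries, its nonconvex theory has been local. We give an explicit global Lyapunov function for CRM when $A$ is any closed subset of a sphere centred in $B$. This includes phase retrieval and the product space formulation of binary constraint problems. For finite subsets of such a sphere, and for generic complex phase retrieval, we determine what happens from almost every starting point. The method either finds a solution or settles into an oscillation of period two about a local minimizer of the distance to $A$ on $B$. Every infeasible local minimizer traps an open set of starting points. Hence CRM succeeds almost everywhere exactly when there are no such minimizers. The Lyapunov function extends to arbitrary closed sets once one slack coordinate is added. Without that coordinate, CRM can be chaotic for four points and a line.

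**Mathematics Subject Classification (MSC 2020):** 90C26 · 65K10 · 37N40 · 94A12

## 1 Introduction

Reflection methods are a standard tool for the feasibility problem

$$\text{find } x\in A\cap B,$$

where $A$ and $B$ are closed subsets of a finite dimensional real Hilbert space $\mathcal H$. The best known is the Douglas–Rachford method (DR), which iterates $\frac12(\mathrm{Id}+R_BR_A)$. Here $R_C=2P_C-\mathrm{Id}$, and $P_C$ selects a nearest point in $C$. Much of the interest in DR comes from its practical success, from arbitrary starting points, on phase retrieval and combinatorial problems [15, 17].

Global theorems are scarce. Borwein and Sims [9] studied a sphere and a line as a model of phase retrieval, and Benoist [8] settled that case with a Lyapunov function. His approach was extended to graphs of functions [12] and to unions of lines [16]. There are also global results for a half-space and a finite set [1], and for a hyperplane and two points [4].

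Behling, Bello-Cruz and Santos [5] replaced the average in DR by a circumcenter. When $A$ is convex and $B$ is affine, the resulting method converges from every starting point in $B$ [6]. Its rates compare favourably with those of alternating projections [2, 7]. Dizon, Hogan and Lindstrom [13] began the nonconvex theory with local superlinear and quadratic rates for plane curves and spheres. On $B$, the method is a Polyak subgradient step for the distance to $A$, so the local theory of such steps [10] is also relevant.

The authors of [13] note that the Lyapunov approach has no evident counterpart for CRM, and they propose phase retrieval as the next problem to study. In computations they have used DR for the global search and CRM for the final stage [14].

### Goal

We ask what CRM does far from the solution set, and in particular whether it escapes from near-solutions as DR does. Suppose that $B$ is a linear subspace and $A$ lies on the unit sphere. We show that

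$$V(x)=\frac{d_A(x)^2}{\bigl|1-\|x\|^2\bigr|}$$

never increases along CRM, where $d_A$ is the distance to $A$. No regularity of $A$ is needed.

We then prove a precise form of the statement that CRM is a local search method. For finite $A$, and for generic phase retrieval, almost every run locates a local minimizer of $d_A$ on $B$, and every infeasible local minimizer traps an open set of runs. To our knowledge, these are the first results describing CRM from almost every starting point for either class.

### 1.1 Outline

Section 2 derives an exact identity for one step of CRM. Section 3 gives the Lyapunov function, a global rate, and an explicit region of convergence (Theorem 3.2). Section 4 treats finite sets (Theorem 4.3), and Section 5 treats phase retrieval (Theorem 5.3). Section 6 considers sets that lie on no suitable sphere. We conclude in Section 7.

## 2 Preliminaries

Throughout, $A$ is closed and nonempty, and $B$ is an affine subspace of positive dimension. After a translation, $0\in B$. We write $\mathbb P_Ax$ for the set of points of $A$ nearest to $x$. Statements about almost every starting point refer to Lebesgue measure on $B$.

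A point $a\in A$ is *stationary* if $a\in\mathbb P_A(P_Ba)$, or equivalently if $d_A(P_Ba)=d_B(a)$. These are the fixed points of alternating projections. By a *local minimizer* we mean a local minimizer of $d_A$ on $B$. A stationary point or local minimizer is *spurious* if it is not in $A\cap B$.

If $a\in\mathbb P_Ax$, then $\|\cdot-a\|\ge d_A$, with equality at $x$. Therefore

$$x\text{ is a local minimizer and }a\in\mathbb P_Ax\quad\Longrightarrow\quad P_Ba=x. \tag{1}$$

### 2.1 Circumcentering

The CRM update $x_+$ of $x$ is the point in the affine hull of $x,R_Ax,R_BR_Ax$ that is equidistant from all three. Part (i) below is the known description of this update on $B$; see [6, Lemma 3] and [13, Section 4].

**Lemma 2.1.** *Let $x\in B$, $a\in\mathbb P_Ax$, $p=P_Ba$ and $h=\|a-p\|$. Suppose that $h>0$ and $x\ne p$, and put $J=h^2/\|x-p\|^2$. Then the following hold.*

*(i) We have*

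$$x_+=p-J(x-p),\qquad \|x_+-a\|^2=J\|x-a\|^2=(1+J)h^2. \tag{2}$$

*(ii) If $q(z)=\alpha\|z\|^2+\langle\beta,z\rangle+\gamma$ with $\alpha,\gamma\in\mathbb R$ and $\beta\in B$, then*

$$\frac{q(x)}{\|x-a\|^2}+\frac{q(x_+)}{\|x_+-a\|^2}=\frac{q(a)}{h^2}. \tag{3}$$

*(iii) We have*

$$\frac{d_A(x_+)}{\|x_+-a\|}\le\frac{d_A(p)}{h}. \tag{4}$$

*Proof.* (i): The points $R_Ax=2a-x$ and $R_BR_Ax$ have midpoint $2p-x$. So the plane of the three points contains the line through $x$ and $p$. This line lies in $B$, and each of its points is equidistant from $R_Ax$ and $R_BR_Ax$. A point $z=p-t(x-p)$ is equidistant from $x$ and $R_Ax$ exactly when

$$0=\langle z-a,x-a\rangle=h^2-t\|x-p\|^2.$$

Thus $t=J$. The remaining equalities follow from Pythagoras' theorem.

(ii): We have $q(a)=q(p)+\alpha h^2$. Expanding $q$ about $p$, the linear terms cancel in

$$Jq(x)+q(x_+)=(1+J)q(p)+\alpha(J+J^2)\|x-p\|^2=(1+J)q(a).$$

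Divide by the common value of the three expressions in (2).

(iii): The function

$$\psi(z)=\|z-a\|^2-d_A(z)^2=\sup_{b\in A}\bigl(\|z-a\|^2-\|z-b\|^2\bigr)$$

is a supremum of affine functions, so it is convex. Since $\psi(x)=0$ and $p=(x_++Jx)/(1+J)$, we have $\psi(p)\le\psi(x_+)/(1+J)$. Dividing by $h^2$ and using (2) gives (4). ∎

For $q=1$, identity (3) is the inverse Pythagorean theorem for the right triangle with vertices $x,a,x_+$.

A *CRM sequence* starts from $x_0\in B$ and repeats (2), with arbitrary choices $a_n\in\mathbb P_Ax_n$. We call the $a_n$ its *shadows*, and write $p_n,h_n,J_n$ for the associated quantities. The sequence *stops* in two cases:

- If $h_n=0$, then the circumcenter is the feasible point $a_n$.
- If $h_n>0$ and $x_n=p_n$, then the three points are distinct and colinear, and there is no circumcenter.

In both cases $a_n$ is stationary. In the second case the operator of [13] takes a DR step. That case arises only from a null set of starting points in Sections 4 and 5, so the convention does not affect our almost everywhere results. A sequence that never stops is *infinite*.

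For fixed $a$, the map $x\mapsto x_+$ is an involution of $B\setminus\{p\}$. If $a$ is nearest to both $x$ and $x_+$, the method can alternate between them forever. We call such a pair a *pendulum* with *pivot* $p$. By (4), its shadow $a$ is stationary.

## 3 A Lyapunov function

**Definition 3.1.** A *mirror* is a sphere centred in $B$, or a hyperplane whose normal belongs to $B$. For a sphere of radius $R$, we put the origin at its centre and set

$$\omega(z)=(\|z\|^2-R^2)/R.$$

For a hyperplane, we let $\omega$ be twice the signed distance to it, and set $R=\infty$. If $A$ is contained in a mirror $\Sigma$, define

$$V(x)=\frac{d_A(x)^2}{|\omega(x)|}\qquad(x\in B\setminus\Sigma).$$

Three standard formulations have a mirror.

1. In real or complex phase retrieval, $A$ consists of the vectors with prescribed coordinate moduli, and $B$ is the range of the measurement matrix.
2. In the product space formulation [17, 20] of constraints $C_1,\dots,C_r\subset\{0,1\}^N$, we have $A=C_1\times\dots\times C_r$, and $B$ is the diagonal. The centre of the mirror is $(\frac12,\dots,\frac12)$.
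3. Any closed set of orthogonal or unitary matrices lies in a mirror for every linear subspace $B$.

Let $h_*$ be the infimum of $d_B(a)$ over all spurious stationary points, with $h_*=\infty$ if there are none.

**Theorem 3.2.** *Let $A$ be a closed subset of a mirror $\Sigma$, and let $(x_n)$ be a CRM sequence with $x_0\notin\Sigma$. Then the following hold.*

*(i) Up to and including any index at which the sequence stops, $x_n\notin\Sigma$ and $h_n\le V(x_n)$. Each step (2) satisfies*

$$V(x_n)=\frac{\|x_{n+1}-a_n\|^2}{|\omega(x_{n+1})|},\qquad V(x_{n+1})\le\left(\frac{d_A(p_n)}{h_n}\right)^2V(x_n)\le V(x_n). \tag{5}$$

*(ii) If the sequence is infinite, then*

$$\sum_{n\ge0}\bigl(d_B(a_n)-d_A(P_Ba_n)\bigr)\le V(x_0).$$

*In particular, every cluster point of the shadows is stationary.*

*(iii) If $V(x_0)<h_*$, then the sequence can stop only with a feasible shadow, and every cluster point of the shadows is feasible.*

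*(iv) Let $0<\rho<1$. Suppose that $d_A(P_Ba)\le\rho\,d_B(a)$ for all $a\in A$ with $d_B(a)\le V(x_0)$. Then the sequence stops with a feasible shadow, or converges to some $\bar x\in A\cap B$ with $\|x_n-\bar x\|=O(\rho^{2n})$.*

*Proof.* (i): Apply (3) with $q=\omega$. Since $\omega(a_n)=0$,

$$\frac{\omega(x_{n+1})}{\|x_{n+1}-a_n\|^2}=-\frac{\omega(x_n)}{\|x_n-a_n\|^2}.$$

Thus the iterates alternate between the two sides of $\Sigma$, and the equality in (5) holds. The inequalities in (5) follow from (4) and $d_A(p_n)\le h_n$.

To prove $h\le V(x)$, first let $\Sigma$ be a sphere. Then $\|p\|^2+h^2=R^2$, so the Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$2\|x\|\|p\|+h|\omega(x)|\le R\sqrt{4\|x\|^2+\omega(x)^2}=\|x\|^2+R^2.$$

Hence $\|x-a\|^2=\|x\|^2+R^2-2\langle x,p\rangle\ge h|\omega(x)|$. If $\Sigma$ is a hyperplane, then $p\in\Sigma$, and

$$\|x-a\|^2\ge\tfrac14\omega(x)^2+h^2\ge h|\omega(x)|.$$

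(ii): Write $V_n=V(x_n)$. By (i),

$$0\le h_n-d_A(p_n)\le h_n\left(1-\frac{d_A(p_n)^2}{h_n^2}\right)\le V_n\left(1-\frac{V_{n+1}}{V_n}\right)=V_n-V_{n+1}.$$

Sum over $n$. The summand is a continuous function of $a_n$, and it vanishes exactly at stationary points.

(iii): A final shadow, or a cluster point of the shadows, is stationary. Its distance to $B$ is at most $V_0<h_*$, so it is not spurious.

(iv): The hypothesis excludes a spurious final shadow. For an infinite sequence, (i) gives $V_n\le\rho^{2n}V_0$. Let $z$ be either $x_n$ or $x_{n+1}$, and put $t=\|z-a_n\|$. As $a_n\in\Sigma$,

$$t^2=V_n|\omega(z)|\le V_n(2t+t^2/R).$$

Once $V_n\le R/2$, this gives $t\le4V_n$. Hence $d_A(x_n)\le4V_n$ and $\|x_{n+1}-x_n\|\le8V_n$, and the claim follows. ∎

For two lines at angle $\theta$, the factor $\rho^2=\cos^2\theta$ is the exact rate of alternating projections. Part (iv) gives CRM the corresponding bound on a whole sublevel set of $V$.

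**Remark 3.3 (The threshold is sharp).** Given $a\in A\setminus B$, put $x=Rp/(R+h)$ if $\Sigma$ is a sphere. Put $x=p+hv$ if $\Sigma$ is a hyperplane with unit normal $v$. A direct computation gives $\|x-a\|^2=h|\omega(x)|$, so $V(x)\le h$. Thus any approximate solution with $h<h_*$ supplies a starting point for (iii). If $a$ is stationary, then $x$ belongs to a pendulum with shadow $a$, or $x=p$ and the sequence stops. So $h_*$ cannot be replaced by a larger number.

### Comparing approaches

The Lyapunov functions in [8, 12] describe the spiralling of DR, and [19] relates the CRM step to those functions. The function $V$ has a different origin. Each side of $\Sigma$ in $B$ is a classical model of hyperbolic space. If the two sides are identified by inversion in $\Sigma$, then (2) becomes the hyperbolic point reflection about the point in Remark 3.3. This reflection preserves $\|x-a\|^2/|\omega(x)|$, and choosing a new nearest point can only lower that quotient. Our proofs use only identity (3), and not this interpretation.

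## 4 Finite sets

In this section $A$ is finite. For an infinite CRM sequence, put

$$e_n=\frac{\|x_{n+1}-a_n\|^2}{\|x_{n+1}-a_{n+1}\|^2}\ge1.$$

When there is a mirror, $e_n=V(x_n)/V(x_{n+1})$. Monotonicity of $V$ does not by itself prevent the shadow from changing infinitely often with summable gains. We now exclude this.

### 4.1 An auxiliary result on walks in a cone

We use the light cone model of Möbius geometry. On $\mathbb R\times B\times\mathbb R$, define

$$[(\alpha,u,\beta),(\alpha',u',\beta')]=\alpha\beta'+\alpha'\beta-2\langle u,u'\rangle,\qquad \mathcal C=\{Y:[Y,Y]=0\}.$$

A *section* is a nonempty compact set of the form $\mathcal C\cap L$, with $L$ an affine subspace. Its *rank* is the dimension of its affine hull.

**Lemma 4.1.** *Let $E$ be a finite union of sections, and let $D=-D$ be a finite set of vectors. Call two points adjacent if their difference is in $D$.*

*(i) The connected subsets of $E$ for this adjacency have bounded cardinality.*

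*(ii) If $W_{n+1}-W_n\in D$ for all $n$, and $d_E(W_n)\to0$, then $(W_n)$ takes finitely many values.*

*Proof.* (i): Write $E=E_1\cup\dots\cup E_N$ and $L_i=\operatorname{aff}E_i$. We use induction on the largest rank $r$. If $r=0$, then $E$ is finite.

For $d\in D$, the set

$$X=E_i\cap(E_j-d)=\mathcal C\cap L_i\cap(L_j-d)\cap\{Y:2[Y,d]+[d,d]=0\}$$

is empty or a section. If it has rank $r$, then $L_i=L_j-d$ and the last equation holds on all of $L_i$. In that case $E_i+d=E_j$.

Assign to each $Y\in E$ an index $i(Y)$ with $Y\in E_{i(Y)}$. Call an edge from $Y$ to $Y+d$ *rigid* if $E_{i(Y)}+d=E_{i(Y+d)}$. Let $c_i$ be the centre of the smallest ball containing $E_i$. Along a rigid path, $Y-c_{i(Y)}$ is constant. So a component with only rigid edges has at most $N$ points.

In any other component, every point is joined by a rigid path to an endpoint of a nonrigid edge. That endpoint lies in one of the sections $X\subset E_i$ of rank less than $r$. The original point therefore lies in $X+c_l-c_i$, for some $l$ with $E_l=E_i+c_l-c_i$. This translate of $X$ is the intersection of $E_l$ with an affine subspace, so it is again a section of rank less than $r$. There are finitely many such translates, and the induction hypothesis applies to their union.

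(ii): Let $K$ be the bound from (i), and suppose that $(W_n)$ takes infinitely many values. For each $n$, the first $K+1$ distinct values among $W_n,W_{n+1},\dots$ form a connected set. Up to translation, there are only finitely many connected sets of this size. The sequence is bounded, so along a subsequence these sets have a fixed shape and converge. Their limit is a connected subset of $E$ with $K+1$ points, a contradiction. ∎

### 4.2 Convergence of CRM

The next result does not require a mirror.

**Proposition 4.2.** *Let $A$ be finite, and let $(x_n)$ be an infinite CRM sequence with $\prod_ne_n<\infty$. Then $(x_n)$ takes finitely many values, and $e_n=1$ for all large $n$.*

*Proof.* Put $\nu(z)=(1,P_Bz,\|z\|^2)$. For $x,z\in B$ we have $[\nu(x),\nu(z)]=\|x-z\|^2$. For $a\in A\setminus B$, with $p$ and $h$ as before, let

$$E_a=\{(\alpha,u,\beta)\in\mathcal C:\ \alpha\|a\|^2-2\langle u,p\rangle+\beta=1\}.$$

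Eliminating $\beta$ gives $\|u-\alpha p\|^2+\alpha^2h^2=\alpha$. Thus $E_a$ is compact, and so it is a section. Let $E$ be the union of these sections.

The point $Y_n=\nu(x_n)/\|x_n-a_n\|^2$ lies in $E_{a_n}$. By (3),

$$Y_n+Y_{n+1}/e_n=c_n,\qquad\text{where } c_n=\nu(a_n)/h_n^2. \tag{6}$$

The vectors $c_n$ take finitely many values. The vectors $\varepsilon_n=(1-1/e_n)Y_{n+1}$ are absolutely summable, so we may define

$$Z_n=Y_n-\sum_{j\ge n}(-1)^{j-n}\varepsilon_j.$$

Then $Z_n-Y_n\to0$ and $Z_n+Z_{n+1}=c_n$. Apply Lemma 4.1(ii) to $W_n=(-1)^nZ_n$ and the set $E\cup(-E)$. It shows that $(Z_n)$ takes finitely many values. Consequently $Z_n\in E$ for all large $n$.

For such $n$, equation (6) gives $Y_n-Z_n=Z_{n+1}-Y_{n+1}/e_n$, and all four vectors lie in $\mathcal C$. Evaluating the quadratic form on both sides yields

$$[Y_{n+1},Z_{n+1}]=e_n[Y_n,Z_n].$$

So $|[Y_n,Z_n]|$ is eventually nondecreasing. It also tends to zero, because $[Y_n,Z_n]=[Y_n,Z_n-Y_n]$. Hence it is eventually zero.

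Each point of $E$ is either $(0,0,1)$ or a positive multiple of $\nu(z)$ for a unique $z\in B$. The equation $[Y_n,Z_n]=0$ excludes the first possibility for $Z_n$, and in the second it forces $x_n=z$. Thus $(x_n)$ takes finitely many values. So does $(e_n)$, and $e_n\to1$. ∎

**Theorem 4.3.** *Let $A$ be a finite subset of a mirror $\Sigma$. Then the following hold.*

*(i) Every CRM sequence with $x_0\notin\Sigma$ takes only finitely many values.*

*(ii) From almost every $x_0\in B$, after finitely many steps CRM either reaches a feasible point or enters a pendulum whose pivot is a spurious local minimizer.*

*(iii) For every spurious local minimizer $p$, there is a nonempty open subset of $B$ consisting of points of pendulums with pivot $p$.*

*In particular, CRM solves the problem from almost every starting point if and only if $d_A$ has no spurious local minimizer on $B$.*

*Proof.* (i): For an infinite sequence, Theorem 3.2 gives

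$$e_0\cdots e_{n-1}=\frac{V(x_0)}{V(x_n)}\le\frac{V(x_0)}{\min_{a\in A\setminus B}d_B(a)}.$$

Apply Proposition 4.2.

(ii): Call $a,b\in A$ equivalent if they have the same projection onto $B$ and the same distance to $B$. Equivalent points give the same step (2). For inequivalent points,

$$\ell_{a,b}(x)=\|x-b\|^2-\|x-a\|^2$$

is a nonzero affine function on $B$. The zero sets of these functions, together with the finite set $P_BA$, form a null set. Each map (2) is a diffeomorphism of $B\setminus\{p\}$. So almost every sequence avoids this null set, and can stop only with a feasible shadow.

If such a sequence is infinite, then $e_n=1$ for large $n$. Hence $a_n$ is nearest to $x_{n+1}$, the shadows $a_n$ and $a_{n+1}$ are equivalent, and $x_{n+2}=x_n$. For each $b$ inequivalent to $a_n$, the function $\ell_{a_n,b}$ is positive at $x_n$ and $x_{n+1}$. It is therefore positive at $p_n$, which lies between them. Thus $d_A=\|\cdot-a_n\|$ near $p_n$ in $B$, and $p_n$ is a local minimizer.

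(iii): Take $a\in\mathbb P_Ap$. By (1), $P_Ba=p$, and $\ell_{a,b}(p)>0$ for every $b$ inequivalent to $a$. If there is no such $b$, the claim is immediate.

If $\Sigma$ is a sphere, the functions $\ell_{a,b}$ are linear, and we take $v=p\ne0$. If $\Sigma$ is a hyperplane, they are constant along its normal, which we take as $v$. In either case they are all positive at $x=p+tv$ for $t>0$. For large $t$ they are also positive at

$$x_+=p-\frac{h^2}{t\|v\|^2}\,v.$$

These strict inequalities persist on a neighbourhood of $x$. ∎

**Example 1.** Let $C_1=\{(0,0,0),(1,1,1)\}$ and $C_2=\{(0,0,1),(1,1,1)\}$. The diagonal point corresponding to $(0,0,\frac12)$ is a spurious local minimizer. So CRM in the product space fails on an open set of starting points for this consistent problem.

It is well known that DR has no traps of this kind. If its shadow remained at $a\notin B$, its iterates would eventually move by $p-a$ at every step. Any $s\in A\cap B$ satisfies $\langle p-a,s-a\rangle=h^2>0$, so $s$ would become nearer than $a$.

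## 5 Phase retrieval

Real phase retrieval is covered by Theorem 4.3. We now take $\mathcal H=\mathbb C^m$, with $\langle u,v\rangle=\operatorname{Re}u^*v$. Let $B$ be the range of $F\in\mathbb C^{m\times\eta}$, and let $s=Fz$ for a signal $z\ne0$. We scale so that $\|s\|=1$, and put

$$b_j=|s_j|,\qquad A=\{a\in\mathbb C^m:|a_j|=b_j\text{ for all }j\}.$$

The unit sphere is a mirror. For $x\in B$,

$$d_A(x)^2=\|x\|^2+1-2\sigma(x),\qquad \sigma(x)=\max_{a\in A}\langle x,a\rangle=\sum_jb_j|x_j|.$$

At points without zero coordinates, $\sigma$ is analytic, and its gradient in $B$ is $P_BP_Ax$. The problem is invariant under multiplication by unimodular scalars. Convergence *modulo phase* means convergence in the quotient by this action.

### 5.1 Basic conditions

We use two conditions.

**(I)** Every $b_j$ is positive, and two vectors of $B$ with the same coordinate moduli differ by a unimodular factor.

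**(II)** If $a$ is a spurious stationary point and $p=P_Ba\ne0$, then $p$ has no zero coordinate, and the Hessian of $d_A^2$ on $B$ at $p$ has kernel $\mathbb R\,ip$.

For $a\in A$, let $N_a=\{(t_ja_j)_j:t\in\mathbb R^m\}$. This is the normal space of the torus $A$ at $a$, and $iN_a$ is the tangent space. Part (i) of the next lemma is a standard consequence of injectivity; compare [3].

**Lemma 5.1.** *Suppose that (I) holds.*

*(i) For every $a\in A$, the space $B\cap N_a$ has real dimension at most one.*

*(ii) There are $\delta>0$ and $0<\rho<1$ such that $d_A(P_Ba)\le\rho\,d_B(a)$ whenever $a\in A$ and $d_B(a)\le\delta$.*

*Proof.* (i): If $u,v\in B\cap N_a$, then $u+iv$ and $u-iv$ have the same coordinate moduli. So $u+iv=\zeta^2(u-iv)$ for some unimodular $\zeta$. Equivalently, $(\operatorname{Re}\zeta)v=(\operatorname{Im}\zeta)u$.

(ii): The smooth function $f=d_B^2$ on $A$ vanishes exactly on the circle of unimodular multiples of $s$. At a point $a$ of this circle, its Hessian has kernel $B\cap iN_a$, which is $\mathbb R\,ia$ by (i). Hence $\|\operatorname{grad}f\|^2\ge cf$ near the circle, for some $c>0$. By compactness, this holds wherever $f$ is small enough.

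The function $a'\mapsto\|a'-P_Ba\|^2$ on $A$ has the same value and gradient at $a$ as $f$. Its Hessian is bounded uniformly in $a$. A gradient step therefore gives $d_A(P_Ba)^2\le f(a)-c'\|\operatorname{grad}f(a)\|^2$, with $c'>0$ independent of $a$. ∎

**Proposition 5.2.** *Let $\eta\ge2$, $m\ge4\eta-4$ and $z\ne0$. Then (I) and (II) hold for almost every $F$.*

*Proof.* Conca, Edidin, Hering and Vinzant [11] proved that, for $m\ge4\eta-4$ and $F$ outside a proper real algebraic set, the moduli of $Fy$ determine every $y\in\mathbb C^\eta$ up to phase. This gives (I) for almost every $F$.

Fix $s$ without zero coordinates. Let $\mathcal G$ be the Grassmannian of $\eta$-dimensional complex subspaces containing $s$. Its real dimension is $2(\eta-1)(m-\eta)$. By Fubini's theorem, it suffices to show that (I) implies (II) for almost every $B\in\mathcal G$.

Put $B'=B\cap(\mathbb Cs)^\perp$. For $(a,B)\in A\times\mathcal G$, write

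$$a=\alpha s+u+w,\qquad u\in B',\quad w\in B^\perp.$$

Let $\mathcal U$ be the open set of pairs for which $u\ne0$, $w\ne0$ and $N_a\cap\mathbb Cs=\{0\}$. On $\mathcal U$, define

$$\Psi(a,B)=\bigl(\operatorname{Im}(\bar a_j(P_Ba)_j)\bigr)_{j=1}^m\in\mathbb R^m_0:=\Bigl\{\varphi\in\mathbb R^m:\sum_j\varphi_j=0\Bigr\}.$$

Thus $\Psi=0$ exactly when $p=P_Ba$ lies in $N_a$, or equivalently when $w\in N_a$.

Suppose that $B$ satisfies (I), and that $a$ is spurious and stationary with $p\ne0$. Then $w\ne0$, and $B\cap N_a=\mathbb Rp$. Also $p\notin\mathbb Cs$, since otherwise $a=P_Ap$ would be feasible. So $(a,B)$ is a zero of $\Psi$ in $\mathcal U$.

*Zero coordinates.* Consider the zeros of $\Psi$ with $p_j=0$, and write $w=(t_ka_k)_k$. Then

$$s^*w=0,\qquad t_j=1,\qquad \sum_kb_k^2t_k(1-t_k)=\langle w,p\rangle=0.$$

Fix $a$. Since $N_a\cap\mathbb Cs=\{0\}$, the first condition consists of two independent real homogeneous linear equations in $t$. The first two conditions therefore define the empty set or an affine space of dimension $m-3\ge1$. The third has a definite quadratic part, so it lowers the dimension again. Hence the pairs $(a,w)$ form a semialgebraic set of dimension at most $2m-4$.

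Each pair determines $u$. The subspaces $B$ containing $s,u$ and orthogonal to $w$ form a set of dimension at most

$$2(\eta-2)(m-\eta-1)=\dim\mathcal G-(2m-4).$$

So the zeros under consideration form a set of dimension at most $\dim\mathcal G$. Its nonempty fibres over $\mathcal G$ contain circles. Its projection to $\mathcal G$ therefore has smaller dimension and is null.

*Nondegeneracy.* We show that $\Psi$ is a submersion at each of its zeros. Tangent vectors to $\mathcal G$ are complex linear maps $E:B'\to B^\perp$, and the corresponding variation of $p$ is $Eu+E^*w$. Suppose that $\varphi\in\mathbb R^m_0$ is orthogonal to all the resulting variations of $\Psi$. Put $v=(i\varphi_ja_j)_j$, with components $v'\in B'$ and $v''\in B^\perp$. Then

$$\langle v'',Eu\rangle+\langle Ev',w\rangle=0\quad\text{for all }E,$$

which says that $v''u^*+w(v')^*=0$. Hence $v''=\beta w$ and $v'=-\bar\beta u$ for some $\beta\in\mathbb C$.

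Since $v\in iN_a$ and $w\in N_a$ are orthogonal, $\beta$ is imaginary. It follows that $v-\beta a\in\mathbb Cs\cap iN_a=\{0\}$. So $\varphi$ is constant, and therefore zero.

By the parametric form of Sard's theorem, $0$ is a regular value of $\Psi(\cdot,B)$ for almost every $B$. At each zero, its derivative in $a$ then has kernel $\mathbb R\,ia$.

Now let $a$ be as in (II), with $p$ having no zero coordinate, and put $M=\nabla^2\sigma(p)$. The Hessian in (II) is $2(\mathrm{Id}-M)$. If $Mv=v$, the curve $a(t)=P_A(p+tv)$ satisfies $P_Ba(t)=p+tv+o(t)$. Thus $\Psi(a(t),B)=o(t)$. Hence $a'(0)\in\mathbb R\,ia$, and $v=P_Ba'(0)\in\mathbb R\,ip$. Phase invariance gives the reverse inclusion. ∎

### 5.2 Convergence of CRM

**Theorem 5.3.** *Suppose that (I) and (II) hold. For almost every $x_0\in B$, one of the following occurs.*

*(a) CRM reaches a unimodular multiple of $s$, or converges to one R-linearly.*

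*(b) Modulo phase, $(x_{2n},x_{2n+1})$ converges to a pendulum whose pivot $p$ is a spurious local minimizer, and $p_n\to p$.*

*Every spurious local minimizer occurs in (b) for a nonempty open set of starting points. In particular, CRM recovers the signal from almost every starting point if and only if $\sum_j(|x_j|-b_j)^2$ has no spurious local minimizer on $B$.*

*Proof.* Let $\mathcal P$ be the set of points $p$ described in (II). It is semialgebraic, and by (II) each phase circle is isolated in it. So $\mathcal P$ is a finite union of circles.

**Step 1: null sets.** Write $T$ for the CRM map on the open set where $x$ has no zero coordinate, $h>0$ and $x\ne p$. With $g=x-p=\frac12\nabla d_A^2(x)$, formula (2) reads $Tx=x-d_A(x)^2g/\|g\|^2$. Differentiation gives

$$DT(x)=(1+J)\left(\mathrm{Id}-\frac{2g\langle g,\cdot\rangle}{\|g\|^2}\right)\left(\nabla^2\sigma(x)-\frac{h^2}{d_A(x)^2}\,\mathrm{Id}\right).$$

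On a ray $x=tu$ with $\|u\|=1$, both $p$ and $h$ are constant, and $\nabla^2\sigma(x)=\nabla^2\sigma(u)/t$. So $DT$ is singular only when $h^2t/(t^2-2t\sigma(u)+1)$ is an eigenvalue of $\nabla^2\sigma(u)$. This happens for finitely many $t$. Thus $DT$ is invertible almost everywhere, and preimages of null sets under $T$ are null.

The points with a zero coordinate, with $\|x\|=1$, or with $x=p$ form a null set. We may therefore restrict attention to infinite sequences that avoid it, since the remaining sequences almost surely stop with a feasible shadow.

**Step 2: a change of variables.** The map

$$x\mapsto\xi=\frac{2x}{|1-\|x\|^2|}$$

is a diffeomorphism onto $B\setminus\{0\}$ from each of $\{0<\|x\|<1\}$ and $\{\|x\|>1\}$. In this variable,

$$V(\xi)=\sqrt{1+\|\xi\|^2}-\sigma(\xi).$$

The equality in (5), together with (3) for linear $q$, gives

$$V_n=\sqrt{1+\|\xi_{n+1}\|^2}-\langle\xi_{n+1},a_n\rangle,\qquad \xi_n+\xi_{n+1}=\frac{2V_n}{h_n^2}\,p_n. \tag{7}$$

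Hence $\xi_{n+1}=S(\xi_n)$, where

$$S(\xi)=c(\xi)\nabla\sigma(\xi)-\xi,\qquad c=\frac{2V}{1-\|\nabla\sigma\|^2}.$$

**Step 3: convergence.** Let $V_\infty=\lim V_n$. If $V_\infty=0$, then Lemma 5.1(ii) and Theorem 3.2(iv), applied from a late iterate, give (a).

Suppose that $V_\infty>0$. By (5), $d_A(p_n)/h_n\to1$, so $h_n>\delta$ for large $n$. We have $\xi_n=2V_nx_n/d_A(x_n)^2$ and $d_A(x_n)\ge\max\{h_n,\|x_n\|-1\}$. Thus $(\xi_n)$ is bounded.

The origin is not a cluster point. If it were, we would have $V_\infty=1$. But $\sigma$ is a norm, so $V(\xi)<1$ for small $\xi\ne0$, contradicting $V_n\ge V_\infty$.

Let $(\xi,\xi',a)$ be a cluster point of $(\xi_n,\xi_{n+1},a_n)$. Then $\sigma(\xi)=\langle\xi,a\rangle$. By (7) and $V_n-V_{n+1}\to0$, also $\sigma(\xi')=\langle\xi',a\rangle$. So the coordinates of $\xi$ and $\xi'$ are nonnegative multiples of those of $a$. Lemma 5.1(i) and (7) now give

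$$\xi=tp,\qquad \xi'=t'p,\qquad t,t'>0,\qquad t+t'=2V_\infty/h^2. \tag{8}$$

In particular, $a$ is stationary and $p\in\mathcal P$.

For each $p$, the strictly convex function $t\mapsto V(tp)$ takes the value $V_\infty$ at most twice. So $(\xi_n)$ has finitely many cluster points modulo phase. By (II), $S$ is continuous at each of them, and by (8) it exchanges $\xi$ and $\xi'$. Hence $\xi_{n+2}-\xi_n\to0$. It follows that $(\xi_{2n},\xi_{2n+1})$ converges modulo phase.

The points $x_n$ alternate between the two sides of the sphere, so $(x_{2n},x_{2n+1})$ also converges modulo phase. The relation $\|x_n-p_n\|\,\|x_{n+1}-p_n\|=h_n^2$ keeps both limits away from $p$. They therefore form a pendulum with pivot $p\in\mathcal P$.

**Step 4: saddle points are avoided.** We adapt the stable manifold argument used for gradient descent in [18]. Suppose that $p\in\mathcal P$ is not a local minimizer. By (II), $M=\nabla^2\sigma(p)$ has an eigenvector $v$ with eigenvalue $\mu>1$. Homogeneity and phase invariance give $Mp=0$ and $M(ip)=ip$. So $v$ is orthogonal to $p$ and $ip$.

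At $tp$, the derivatives of $V$ and $\|\nabla\sigma\|^2$ in the direction $v$ vanish. For a pair as in (8), we have $c=t+t'$, and hence

$$D(S^2)(tp)\,v=\left(\frac{c\mu}{t}-1\right)\left(\frac{c\mu}{t'}-1\right)v.$$

The first factor exceeds $t'/t$ and the second exceeds $t/t'$. So on the quotient by phase, this fixed point of $S^2$ has an eigenvalue greater than one.

In a chart, split the tangent space into the spectral subspace for eigenvalues of modulus greater than one and its invariant complement. Choose adapted norms. In a small neighbourhood, two orbits separate exponentially if the first component of their difference is the larger one. The points whose orbits stay in that neighbourhood therefore lie on a Lipschitz graph over the complement, which is a null set.

Countably many such neighbourhoods cover all these fixed points. By Step 1, only a null set of starting points converges to any of them. This proves the alternative (a) or (b).

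**Step 5: local minimizers attract.** Let $p$ be a spurious local minimizer. The origin is not a local minimizer, because $d_A(tu)^2=1-2t\sigma(u)+t^2$ for unit $u$ and $t\geq 0$. So $p\in\mathcal P$ by (1), and by (II) the minimum is strict modulo phase.

For a unit vector $u$ near $p/\|p\|$, the function $t\mapsto V(tu)$ has a unique minimizer on $t>0$. Its minimum value is

$$\sqrt{1-\sigma(u)^2}=d_A(\sigma(u)u).$$

At $u=p/\|p\|$ we have $\sigma(u)u=p$, and the minimum is attained at $\xi=p/h$. Thus, modulo phase, $V$ has a strict local minimum of value $h$ at $p/h$. The map $S$ is continuous there and fixes this point.

Take a small compact neighbourhood $U$ of its phase circle, and a smaller neighbourhood $U'$ with $S(U')\subset U$. For small $\epsilon>0$, the set $U\cap\{V<h+\epsilon\}$ lies in $U'$, so it is invariant. The corresponding points $x$ are close, modulo phase, to $p/(1\pm h)\ne p$. Sequences starting there therefore never stop. By Step 3 they converge to pendulums, and the pivot is $p$ modulo phase because its circle is isolated in $\mathcal P$. ∎

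## 6 Sets without a mirror

Any problem acquires a mirror when one coordinate is added. Replace $A$ by $A\times\{0\}$ and $B$ by $B\times\mathbb R$, and take $\Sigma=\mathcal H\times\{0\}$. This requires no new projections.

**Corollary 6.1.** *Let $A$ be any nonempty closed set, and let $x_0\in B$ and $y_0\ne0$. With $a_n\in\mathbb P_Ax_n$, iterate*

$$J_n=\frac{h_n^2}{\|x_n-p_n\|^2+y_n^2},\qquad x_{n+1}=p_n-J_n(x_n-p_n),\qquad y_{n+1}=-J_ny_n,$$

*stopping if $h_n=0$. The colinear case never occurs, and Theorem 3.2 holds with*

$$V(x,y)=\frac{d_A(x)^2+y^2}{2|y|}.$$

*If $A$ is finite, Theorem 4.3 also holds, with starting points in $B\times\mathbb R$.*

*Proof.* This is (2) for the enlarged problem. Its stationary points and local minimizers are those of the original problem, with last coordinate zero. Finally, $y_n\ne0$ until a feasible shadow is found. ∎

**Example 2 (Root finding).** Let $f:\mathbb R\to\mathbb R$ be continuously differentiable and onto, with $f'>0$. Take $A$ to be its graph and $B$ the horizontal axis. A stationary point $(t,f(t))$ satisfies $f(t)f'(t)=0$, so $h_*=\infty$. The bound $h_n\le V(x_0,y_0)$ keeps the shadows bounded. They therefore reach or converge to the root from every starting point with $y_0\ne0$. Newton–Raphson method can cycle for such functions.

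Without a mirror the dynamics can be quite different. For fixed $a$, the derivative of the map (2) is $J$ times an orthogonal map. For finite $A$, equation (2) gives

$$J_0\cdots J_{n-1}=\frac{d_A(x_n)^2}{d_A(x_0)^2}\,e_0\cdots e_{n-1}. \tag{9}$$

So no infeasible cycle contracts nearby orbits. By Proposition 4.2, the derivative tends to infinity along every sequence that takes infinitely many values.

**Example 3 (Chaos).** Let $B$ be the horizontal axis in $\mathbb R^2$, and let

$$A=\{(0,20),\ (4,23),\ (-4,23),\ (100,0)\}.$$

The problem is consistent. On $I=\{13\le|x|\le34\}$, with ties broken symmetrically, CRM is the odd map given by

$$x\mapsto\begin{cases}-400/x, & 13\le x\le145/8,\\[2pt] 4-529/(x-4), & 145/8<x\le34.\end{cases}$$

The two branches take values in $[-31,-22]$ and $[-33.5,-13.5]$, respectively. So $I$ is invariant, and no sequence starting in it finds the solution.

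On the closure of each branch, the old shadow is not nearest to the new iterate. Thus $e_n$ is bounded below by a constant greater than one. By (9), derivatives grow exponentially along every orbit in $I$.

The return map of any cycle is consequently a Möbius map other than the identity, and has at most two fixed points. So all but countably many orbits in $I$ fail to be eventually periodic. By Corollary 6.1, adding any nonzero slack coordinate, however small, makes every one of these orbits finite.

## 7 Conclusion

For binary problems in the product space and for generic phase retrieval, CRM is a descent method whose traps are, up to null sets, exactly the spurious local minimizers of $d_A$ on $B$. This provides the Lyapunov theory left open in [13]. It also gives a reason for the two-stage strategy of [14], since CRM does not inherit the ability of DR to leave every near-solution. When a lower bound for $h_*$ is available, Theorem 3.2(iii) and Remark 3.3 say when and where to start the second stage.

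Several questions remain. For general infinite sets we have proved that cluster points of the shadows are stationary, but not that the shadows converge. We have not estimated the probability of ending at a spurious minimizer. We also do not claim that the slack coordinate preserves the quadratic rates of [13]. Finally, all our arguments require the iterates to lie in the affine set $B$, so an implementation should project back onto $B$, as recommended in [13].
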